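# Bandit Swap Regret in Polylogarithmic Time per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We study swap regret in adversarial bandits with $K$ arms and horizon $T$. The algorithms with the best known rate, $\widetilde O(K\sqrt T)$, compute the stationary distribution of a $K\times K$ Markov chain in every round. Known ways around this step either still take polynomial time per round or give up the $\sqrt T$ rate. We propose Swap regret with Batch Aggregation (Swap-BA). It has expected swap regret $O(K\sqrt T\ln^3T)$ against an adaptive adversary and takes $O(\ln^3T\,\ln K)$ amortized expected time per round. The design starts from an idea that Hu et al. (2024) developed for Thompson Sampling: draw a batch of samples at once, aggregate and reuse it, and draw again only when a pull changes the distribution.

## 1 Introduction

We consider an adversarial bandit problem with $K$ arms. In each of $T$ rounds, an adversary assigns rewards to the arms, and a learner pulls one arm and sees only its reward. Afterwards the learner is compared with every rule of the form "whenever you pulled arm $i$, you should have pulled $\sigma(i)$". The gain of the best such rule is the *swap regret*.

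This benchmark matters when the rewards come from other agents, as in auctions, routing and pricing. If every player in a repeated game has small swap regret, their empirical play is an approximate correlated equilibrium. Such problems often have many arms and many rounds, so the cost of one decision matters too.

For the weaker benchmark of the best fixed arm, decisions are cheap: a sum tree lets EXP3 (Auer et al., 2002) run in $O(\ln K)$ time per round. The standard mechanism for swap regret (Blum and Mansour, 2007) is far more expensive. It keeps one learner per arm, stacks their recommendations into a stochastic matrix $Q$, and plays a stationary distribution of $Q$. There are two obstacles to making it fast. First, a single pull can change all $K$ stationary probabilities. Second, the chain may mix slowly, so even one sample can be costly. To our knowledge, it has been open whether the rate $\widetilde O(K\sqrt T)$ can be reached in polylogarithmic time per round. We show that it can.

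**Overview of Contribution 1.** We revisit the Blum–Mansour reduction with a simple update rule. Theorem 1 reduces swap regret to one scalar imbalance per round. Lemma 2 shows that, in expectation, a pull changes every endpoint probability of a randomly stopped walk by a relative amount $O(\eta)$, where $\eta$ is the learning rate. This holds for any number of arms, any mixing time and any expected walk length.

**Overview of Contribution 2.** Hu et al. (2024) observe that Thompson Sampling wastes work by resampling distributions that have not changed. Their algorithm TS-MA-$\alpha$ draws a batch, aggregates it and reuses the result. New draws are charged to pulls, so their number does not grow with $K$.

Swap-BA applies this principle to the stationary distribution. It draws batches of random walks, aggregates their endpoints into histograms, and reuses them for about $\sqrt T$ rounds. Within that period, further draws only repair the changes caused by pulls, and Lemma 2 makes the repairs cheap.

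Reuse needs a safeguard, because the sampling error of a batch persists. TS-MA-$\alpha$ keeps the maximum of its batch, which makes the error optimistic. Our adversary can learn the error and exploit it, so we instead let the observed rewards move the histograms. Any exploitation of the error then also reduces it. Theorem 3 gives the resulting guarantees.

## 2 Learning Problem

Let $K,T\ge2$ and $[K]=\{1,\dots,K\}$. Let $\mathcal F_{t-1}$ collect everything that precedes the random choice of the arm in round $t$, including all earlier random draws of the learner. The adversary picks an $\mathcal F_{t-1}$-measurable reward vector $X(t)\in[0,1]^K$. The learner pulls $i_t\in[K]$ and observes $X_{i_t}(t)$. The expected swap regret is

$$\mathcal R(T)=\mathbb E\Big[\max_{\sigma:[K]\to[K]}\sum_{t=1}^T\big(X_{\sigma(i_t)}(t)-X_{i_t}(t)\big)\Big].$$

The maximum is inside the expectation. We charge unit time for an arithmetic operation on reals, a comparison, a memory access or a uniform random draw. *Amortized time* is the expected total time, including initialization, divided by $T$.

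## 3 Related Work

We divide earlier algorithms by how they treat the fixed point of $Q$.

**Algorithms that compute it.** Blum and Mansour (2007) introduced the reduction. Ito (2020) updates only one randomly chosen row per round and obtains the rate $O(K\sqrt T)$ for bandits. Jin et al. (2021) and Huang and Pan (2023) prove $\widetilde O(K\sqrt T)$ bounds with high probability. All of these solve for a stationary distribution in every round. This costs $O(K^3)$ by Gaussian elimination, or $\widetilde O(K^2)$ with the directed Laplacian solver of Cohen et al. (2018).

**Algorithms that approximate or avoid it.** Hazan and Kale (2007) show that no-regret learning and fixed-point computation are equivalent up to polynomial factors. Greenwald et al. (2008) study the trade-off between time per round and convergence rate for internal regret, and reach $O(K^2)$ time at a slower rate. Dagan et al. (2024) and Peng and Rubinstein (2024) need no fixed point, but their number of rounds is exponential in the inverse of the target average regret.

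The closest baseline comes from Zhang et al. (2024), who replace a fixed point by an average of $1/\epsilon$ iterates and lose $O(\epsilon)$ per round. In our setting that average can be sampled by a random walk. Its limitation is that the rate $K\sqrt T$ then needs a fresh walk of length about $\sqrt T/K$ in every round.

**Techniques.** Besides the batching idea of Hu et al. (2024), we use several known tools.

- The uniform term in our row update plays the role of the bonus in EXP3.P (Auer et al., 2002).
- Bahmani et al. (2010) maintain Monte Carlo estimates of PageRank under edge insertions.
- Estimating increments instead of values is recursive variance reduction (Nguyen et al., 2017). Using fewer samples on costlier levels is multilevel Monte Carlo (Giles, 2008).
- Our signed walks are a form of weak-derivative estimation (Pflug, 1992). Lemma 2 rests on a version of the return-time formula of Kac (1947).
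- The reward feedback is analyzed like online gradient descent (Zinkevich, 2003).

## 4 Algorithms

We first fix notation. Reward vectors are columns and measures on $[K]$ are rows. Inequalities and $|\cdot|$ act entrywise, and $\|x\|=\sum_k|x(k)|$. We write $e_k$ for a unit vector, $\mathbf 1$ for the all-ones row, and $Q_j$ for row $j$ of $Q$. For a sufficiently large universal constant $C_0$, let

$$\Lambda=C_0\ln T,\qquad n=\lceil\sqrt T\rceil,\qquad \eta=\frac1{\Lambda^2n},\qquad \beta=\frac{\Lambda^2}{n}.$$

The letter $C$ denotes universal constants that do not depend on $C_0$ and may change from line to line.

If $K\beta>1/2$, then $T\le 2K\Lambda^2\sqrt T$, and always pulling arm 1 meets our regret bound. We therefore assume $K\beta\le1/2$, which implies $K^2\le T$. Let

$$L=\Big\lfloor\log_2\frac1{K\beta}\Big\rfloor,\qquad \kappa_\ell=2^{-\ell},\qquad b_\ell=2^\ell\beta,\qquad m_\ell=10\cdot2^\ell\eta .$$

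Then $1\le L\le2\Lambda/C_0$, $\ 1/2<Kb_L\le1$, and $m_\ell/b_\ell=10\Lambda^{-4}$.

### 4.1 Vanilla Reduction

The learner keeps a stochastic matrix $Q$ whose entries start at $1/K$. After pulling $i$ in round $t$, it may call **Reinforce**$(j,i)$, which replaces row $j$ by

$$Q_j'=\frac{Q_j+\Delta}{1+\|\Delta\|},\qquad \Delta=\eta\big(X_i(t)e_i+\beta\mathbf 1\big).$$

Each round is either *regular* or *idle*, as determined by $\mathcal F_{t-1}$. An idle round makes no call. A regular round makes at most one call, with $i=i_t$. Moreover, if $p_t$ is the conditional law of $i_t$ and $Q_t$ is the matrix at the start of the round, then

$$\mathbb P\{\text{Reinforce}(j,i)\text{ is called}\mid\mathcal F_{t-1}\}=\tfrac12\,p_t(j)\,Q_t(j,i).\tag{1}$$

**Theorem 1.** *Every learner of this form satisfies*

$$\mathcal R(T)\le\mathbb E\Big[\sum_{t\text{ regular}}p_t(Q_t-I)X(t)\Big]+\mathbb E[\#\text{idle rounds}]+\frac{4K\ln K}\eta+2K\beta T+2\sqrt{2TK\ln K}.$$

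**Comparison with the usual reduction.** Blum and Mansour make the *imbalance* $p_t(Q_t-I)X(t)$ vanish for every possible reward vector. Theorem 1 only needs its sum to be small on the rewards that actually occur.

We sample with stopped walks. At each position, including the first, an *$\ell$-walk* stops with probability $\kappa_\ell/(1+\kappa_\ell)$ and otherwise moves according to $Q$. Its endpoint kernel is $R_\ell=\kappa_\ell\big((1+\kappa_\ell)I-Q\big)^{-1}$. Since $R_\ell^{-1}=I+2^\ell(I-Q)$, we have

$$R_\ell(Q-I)=\kappa_\ell(R_\ell-I),\qquad 2R_\ell=(I+R_\ell)R_{\ell-1}.\tag{2}$$

Now fix $\ell$ and a call Reinforce$(j,i)$, and use primes for values after the call. For $\nu\ge0$, let

$$\nu^\dagger(k)=\sum_x\nu(x)\,\mathbb P\{\text{an $\ell$-walk from $x$ stops at $k$ without ever being at $j$}\}.$$

This does not depend on row $j$. Define

$$\Xi=\Delta+\|\Delta\|Q_j',\qquad S_\ell=2^\ell(Q_j'-Q_j)R_\ell',\qquad J_\ell=2^\ell\big(\Xi^\dagger+\|\Xi^\dagger\|\,e_jR_\ell'\big).$$

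**Lemma 2.** *We have $|S_\ell|\le J_\ell$. For any $\mathcal F_{t-1}$-measurable $z\ge0$, the vector $\pi=zR_\ell$ satisfies*

$$zR_\ell'=\pi+\pi(j)S_\ell,\qquad \pi(j)J_\ell\le18\Lambda^{-4}\pi,\qquad \mathbb E\big[\pi(j)J_\ell\mid\mathcal F_{t-1},\text{ row $j$ is updated}\big]\le18\eta\,\pi .$$

**Discussion of Lemma 2.** The usual stability bound comes from the Markov chain tree theorem (see Chen and Peng, 2020). It charges a call the relative change $\eta/Q(j,i)$ of the updated entry, whose mean is $K\eta$. Lemma 2 removes the factor $K$. It also shows how to sample the change: a walk that reaches $j$ contributes nothing and can be discarded there.

### 4.2 Swap-BA

Swap-BA keeps positive vectors $w_1,\dots,w_L$ and the fixed vector $w_{L+1}=(2/K)\mathbf 1$. For $0\le\ell\le L$, define

$$z_\ell=\sum_{h=\ell+1}^{L+1}2^{\ell-h}w_h,\qquad \pi_\ell=z_\ell R_\ell .$$

Thus $z_L$ is uniform and $z_{\ell-1}=(z_\ell+w_\ell)/2$. The vector $w_\ell$ is an estimate of $\pi_\ell+b_\ell\mathbf 1$. The vectors $\pi_\ell$ themselves are never computed.

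The rounds are split into epochs of length $n$, the last of which may be shorter. Within an epoch the estimates change only through *tokens*. A token $(\ell,k,\pm)$ has mass $m_\ell$ and adds $\pm m_\ell$ to $w_\ell(k)$ at the end of its round.

---

**Algorithm 1: Swap-BA**

**Batch.** Before each epoch, for $\ell=L,\dots,1$, run $\phi_\ell=\lceil\|z_\ell\|/m_\ell\rceil$ independent $\ell$-walks from $z_\ell/\|z_\ell\|$. Set
$$w_\ell(k)=b_\ell+\|z_\ell\|\cdot(\text{fraction of these walks that stop at }k),$$
and store a copy $D_\ell=w_\ell$ for the epoch.

In the $s$-th round of the epoch, which is round $t$ overall, let $\theta_s=\eta/(2-\frac{s-1}n)$ and do the following.

1. **Pull.** Draw a triple $(g,h,x)$, with $0\le g<h\le L+1$ and $x\in[K]$, with probability $\kappa_hw_h(x)/Z$, where $Z=\sum_hh\kappa_h\|w_h\|$. Run a $g$-walk from $x$ and pull its endpoint $i_t$.

2. **Feedback.** If $h\le L$, let $q=\dfrac{\theta_sX_{i_t}(t)D_h(x)}{10\eta\,w_h(x)}$.
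   - If $g=h-1$, emit $(h,x,-)$ with probability $q$.
   - If $g=0$ and the walk made no move, emit $(h,x,+)$ with probability $2q$.

3. **Learn.** If the walk made a move, and its last move was $j\to i_t$, call Reinforce$(j,i_t)$ with probability $(1+\kappa_g)/2$. All later walks use the new matrix.

4. For $\ell=L,\dots,1$:
   - **Probe** (only if Reinforce was called). Let $v_\ell(j)=w_\ell(j)-b_\ell$ if $D_\ell(j)\ge4b_\ell$, and $v_\ell(j)=0$ otherwise. Consider the two pairs $(\nu,\pm)=(\Delta/\|\Delta\|,+)$ and $(Q_j',-)$. For each, independently with probability $\|\Delta\|v_\ell(j)/(10\eta)$, run an $\ell$-walk from $\nu$ and discard it as soon as it is at $j$. If instead it stops at $k$, emit $(\ell,k,\pm)$, run an $\ell$-walk from $j$, and emit a level-$\ell$ token of the opposite sign at its endpoint.
   - **Relay.** For every token $(h',x',\pm)$ of this round with $h'>\ell$, run an $\ell$-walk from $x'$ and emit $(\ell,k,\pm)$ at its endpoint $k$.

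5. **Aggregate.** Apply all tokens of this round.

**Budget.** Suppose the total mass of the tokens emitted at some $(\ell,k)$ during the epoch, ignoring signs, exceeds $D_\ell(k)/\Lambda$. Then the round ends at once. The remaining rounds of the epoch are idle and pull arm 1.

---

We now state the guarantees of Swap-BA.

**Theorem 3.** *Against every adaptive adversary, Algorithm 1 has expected swap regret $O(K\sqrt T\ln^3T)$ and amortized time $O(\ln^3T\,\ln K)$ per round. The hidden constants are universal.*

**Discussion of Swap-BA.** An $\ell$-walk costs about $2^\ell$ steps, but by (2) an error in $w_\ell$ enters the imbalance with weight about $2^{-\ell}$. Level $\ell$ can therefore use $2^\ell$ times fewer samples, and all levels cost the same.

A batch leaves an $\ell_1$ error of order $\sqrt{Km_\ell}$, which is too large to pay in every round. Probe and Relay move $w_\ell$ along with its target, so the motion of the target adds little to this error. Feedback takes a stochastic gradient step on the imbalance. Together they reduce the average cost of the error to its square, up to logarithmic factors.

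**Comparison with earlier algorithms.** At regret $\widetilde O(K\sqrt T)$, the methods of Section 3 give $\widetilde O(\min\{K^2,\sqrt T/K\})$ time per round. The rate is nontrivial only when $T\gg K^2$, and for $T=K^c$ with any fixed $c>2$ this time is polynomial in $K$. Swap-BA takes $O(\ln^4K)$ time in that range, at the price of logarithmic factors in the regret.

## 5 Discussion and future work

Up to logarithmic factors, the best known swap regret rate for bandits needs no more time per round than EXP3. For example, two players in a $K\times K$ game who see only their realized payoffs reach an $\epsilon$-correlated equilibrium, in expectation, in total time $\widetilde O(K^2/\epsilon^2)$.

Our guarantees are in expectation, the time is amortized, and arithmetic is exact. We have not optimized the constants or the logarithms, and we report no experiments. Natural next steps are a high-probability bound, a worst-case time bound for each round, and removing the factor $\ln^3T$ from the regret.

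# Supplementary Material

The appendix has three parts.

1. Appendix A lists two standard facts.
2. Appendix B proves Lemma 2 and Theorem 1.
3. Appendix C proves Theorem 3.

## A Useful Facts

**Fact 4 (Chernoff bound).** *Let $Y_1,Y_2,\ldots\in[0,a]$ be adapted, with conditional means $\mu_r$, and let $\rho\in(0,1]$. Each of the following holds for all $M$ simultaneously, with probability at least $1-e^{-\Lambda}$:*

$$\sum_{r\le M}Y_r\le(1+\rho)\sum_{r\le M}\mu_r+\frac{a\Lambda}\rho,\qquad\quad \sum_{r\le M}Y_r\ge(1-\rho)\sum_{r\le M}\mu_r-\frac{a\Lambda}\rho .$$

*Proof.* By convexity, the conditional mean of $e^{\pm\rho Y_r/a}$ is at most $\exp\big((\pm\rho+\rho^2)\mu_r/a\big)$. Apply the maximal inequality to the two resulting nonnegative supermartingales. ∎

**Fact 5 (Azuma–Hoeffding).** *Consider $M$ martingales that start at zero and have $T$ increments, each at most $c$ in absolute value. The expected maximum of their final values is at most $c\sqrt{2T\ln M}$.*

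## B Proofs for Lemma 2 and Theorem 1

### B.1 Proofs for Lemma 2

We drop the index $\ell$ and write $\lambda=1/(1+\kappa)$, so that $(1-\lambda)/\lambda=\kappa$.

**Size of an update.** A call maps an entry $y$ of row $j$ to at least $(y+\eta\beta)/(1+\eta(1+K\beta))$. This increasing map fixes $\beta/(1+K\beta)$, which is below the initial value $1/K$. Hence all entries of $Q$ stay at least $2\beta/3$.

It follows that $\Delta\le2\eta\mathbf 1\le3\Lambda^{-4}Q_j$ and $Q_j'\le2Q_j$. Since $\|\Delta\|\le3\eta/2$, we also have $\|\Delta\|Q_j'\le3\eta Q_j$. By (1), given $\mathcal F_{t-1}$ and that row $j$ is updated, $i$ has law $Q_j$. So $\Delta$ has conditional mean at most $\eta Q_j+\eta\beta\mathbf 1\le\frac52\eta Q_j$. Altogether,

$$\Xi\le6\Lambda^{-4}Q_j,\qquad\mathbb E[\Xi\mid\mathcal F_{t-1},\text{ row $j$ is updated}]\le6\eta Q_j.\tag{3}$$

**The change of the kernel.** We have $R'-R=R(R^{-1}-R'^{-1})R'=\kappa^{-1}R(Q'-Q)R'$. This gives $zR'=\pi+\pi(j)S$. By the Markov property at the first visit to $j$, every $\nu\ge0$ satisfies

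$$\nu R'-\|\nu\|\,e_jR'=\nu^\dagger-\|\nu^\dagger\|\,e_jR'.\tag{4}$$

Now $Q_j'-Q_j=\Delta-\|\Delta\|Q_j'$ is a difference of two nonnegative vectors of equal mass. Applying (4) to both shows that $|S|\le J$.

**Two return inequalities.** We claim that

$$\pi(j)\,Q_j^\dagger\le\kappa\pi,\qquad\pi(j)\,\|Q_j^\dagger\|\,e_jR\le\kappa\pi.\tag{5}$$

Let $x^\circ$ be $x$ with coordinate $j$ set to zero, and let $P$ be $\lambda Q$ with column $j$ set to zero. Then $\nu^\dagger=(1-\lambda)\nu^\circ\sum_{r\ge0}P^r$. From $\pi=(1-\lambda)z+\lambda\pi Q$ we get $\pi^\circ\ge\lambda\pi(j)Q_j^\circ+\pi^\circ P$. Iterating gives

$$\pi^\circ\ge\lambda\pi(j)\,Q_j^\circ\sum_{r\ge0}P^r=\pi(j)Q_j^\dagger/\kappa,$$

which is the first inequality.

For the second, conditioning on the first step from $j$ gives

$$R(j,j)=1-\lambda+\lambda\big(1-\|Q_j^\dagger\|\big)R(j,j),$$

so $R(j,j)\|Q_j^\dagger\|\le\kappa$. Let $\gamma=\|z\|-\|z^\dagger\|$ be the mass of walks from $z$ that visit $j$. Then $\pi(j)=\gamma R(j,j)$ and $\pi\ge\gamma\,e_jR$. Combining these three relations proves the claim.

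**Conclusion.** Let $\zeta=6\Lambda^{-4}$ and $M=\max_kR'(j,k)/R(j,k)$. By (3) and (5), $\pi(j)J\le\zeta(1+M)\pi$ for every $z\ge0$. Taking $z=e_j$ gives $M-1\le\zeta(1+M)$, so $M\le2$. Therefore

$$J\le\kappa^{-1}\big(\Xi^\dagger+2\|\Xi^\dagger\|\,e_jR\big).$$

The right side is linear and monotone in $\Xi\ge0$. The two parts of (3), together with (5), now give the two bounds of the lemma. ∎

### B.2 Proofs for Theorem 1

Let $U_t$ indicate that round $t$ calls Reinforce, and let $j_t$ be the updated row. An idle round adds at most $1$ to the regret. In a regular round, omitting the argument $t$ of $X$,

$$X_{\sigma(i_t)}-X_{i_t}=\underbrace{X_{\sigma(i_t)}-2U_tX_{\sigma(j_t)}}_{\omega_1}+\underbrace{2U_t\big(X_{\sigma(j_t)}-X_{i_t}\big)}_{\omega_2}+\underbrace{2U_tX_{i_t}-X_{i_t}}_{\omega_3}.$$

**Upper bound $\omega_1$ and $\omega_3$.** By (1), $\omega_1$ has conditional mean zero for each fixed $\sigma$. By Fact 5 it contributes at most $2\sqrt{2TK\ln K}$. The term $\omega_3$ does not depend on $\sigma$, and its conditional mean is $p_t(Q_t-I)X(t)$.

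**Upper bound $\omega_2$.** Introduce weights $W$ whose entries start at $1/K$, and let a call replace $W_j$ by $W_j+\|W_j\|\Delta$. Then $Q_j=W_j/\|W_j\|$ at all times.

Condition on $\mathcal F_{t-1}$ and on an update of row $j$, and fix $k$. Put $y=Q(j,k)$, $x=X_k(t)$ and $a=y+\eta\beta$. Then

$$\mathbb E\Big[\frac{W(j,k)}{W'(j,k)}\Big]=(1-y)\frac ya+y\,\frac y{a+\eta x}=\frac ya\Big(1-\frac{y\eta x}{a+\eta x}\Big)\le\exp\Big(-\frac{\eta\beta}a-\frac{y\eta x}{a+\eta x}\Big).$$

This is at most $e^{-\eta x}$, because

$$\eta x-\frac{y\eta x}{a+\eta x}=\frac{\eta^2x(\beta+x)}{a+\eta x}\le\frac{2\eta^2}a\le\frac{\eta\beta}a .$$

Hence, with $W$ denoting the final weights,

$$M_\sigma=\exp\Big(\eta\sum_tU_tX_{\sigma(j_t)}(t)\Big)\prod_j\frac1{K\,W(j,\sigma(j))}$$

is the final value of a supermartingale that starts at $1$. Jensen's inequality gives $\mathbb E[\max_\sigma\ln M_\sigma]\le\ln\sum_\sigma\mathbb E[M_\sigma]\le K\ln K$. Also,

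$$\sum_j\ln W(j,\sigma(j))\le\sum_j\ln\|W_j\|\le\eta\sum_tU_t\big(X_{i_t}(t)+K\beta\big).$$

So $\omega_2$ contributes at most $4K\ln K/\eta+2K\beta T$. ∎

## C Proofs for Theorem 3

**The algorithm is well defined.** Right after a batch, $\|D_\ell\|=\|z_\ell\|+Kb_\ell$ and $\|z_{\ell-1}\|=\|z_\ell\|+Kb_\ell/2$. Since $\|z_L\|=1$, this gives $\|D_\ell\|=1+Kb_L\in[1,2]$.

At the start of a round that is not idle, the budget guarantees $|w_\ell-D_\ell|\le D_\ell/\Lambda$. Thus $w_\ell>0$, $\|w_\ell\|\in[\frac12,3]$ and $Z\in[\frac14,6]$. All probabilities in Algorithm 1 therefore lie in $[0,1]$.

Step 1 selects level $g$ and start $x$ with probability $\kappa_gz_g(x)/Z$. So the pulled arm has law

$$p=\frac1Z\sum_{g=0}^L\kappa_g\pi_g .$$

The probability of level $g$ and last move $j\to i$ is $\kappa_g\pi_g(j)Q(j,i)/\big(Z(1+\kappa_g)\big)$. Step 3 therefore satisfies (1), and every round that is not idle is regular.

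**Running time.** Store each row $W_j$ from Appendix B.2 as a sum tree plus one offset shared by its entries. Store each $w_\ell$ as a sum tree. A move, a call to Reinforce and a token each cost $O(\ln K)$. Initialization costs $O(K^2)=O(T)$. Tabulating the vectors $z_\ell$ and $D_\ell$ costs $O(LK)=O(Ln)$ per epoch.

The walk in Step 1 has level $g$ with probability $O(2^{-g})$, so its expected length is $O(L)$.

Consider the other $\ell$-walks of an epoch. Each one that stops belongs to the batch or emits a token. By the budget, at most $\phi_\ell+2/m_\ell+1=O(1/m_\ell)$ of them stop. Every move is preceded by a fresh stopping coin with success probability at least $\kappa_\ell/2$. By Wald's identity, the expected number of these coins, including those of discarded walks, is $O(2^\ell/m_\ell)=O(\Lambda^2n)$.

The remaining work is $O(L\ln K)$ per round. There are at most $n$ epochs, so the expected total time is $O(n^2L\Lambda^2\ln K)=O(T\ln^3T\,\ln K)$.

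**Good rounds.** Fix an epoch and condition on everything before its batch. A superscript $0$ denotes a value right after the batch. Call a round *good* if it is regular and, at its start, every $1\le\ell\le L$ satisfies

$$|D_\ell-\pi_\ell^0-b_\ell\mathbf 1|\le(\pi_\ell^0+b_\ell\mathbf 1)/\Lambda,\qquad|R_\ell-R_\ell^0|\le R_\ell^0/\Lambda.\tag{6}$$

In a good round, the budget also gives $|z_\ell-z_\ell^0|\le z_\ell^0/\Lambda$. Hence

$$w_\ell,\quad D_\ell,\quad\pi_\ell+b_\ell\mathbf 1\quad\text{agree entrywise up to a factor }1+C/\Lambda\le2.\tag{7}$$

In particular, $D_\ell(j)\ge4b_\ell$ implies $\pi_\ell(j)\ge D_\ell(j)/4$. So $v_\ell(j)\le8\pi_\ell(j)$ for every $j$.

Let $\tau\ge0$ be the largest $s$ such that the first $s$ rounds of the epoch are good. The event $\{s\le\tau\}$ is determined at the start of round $s$. For the analysis only, we let round $\tau$ run to completion even if it exceeds the budget. This changes no pull.

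Define the column vector $G_\ell=(R_{\ell-1}-I)X(t)/Z$, using values at the start of the round. Its entries lie in $[-4,4]$. We use two lemmas, proved below.

**Lemma 6.** *With probability at least $1-T^{-2}$, all rounds of the epoch are good and no budget is exceeded.*

**Lemma 7.** *For $1\le\ell\le L$, we have $\mathbb E\big[\sum_{s\le\tau}(w_\ell-\pi_\ell)G_\ell\big]\le C\,2^\ell K\Lambda^2$.*

**Regret.** By (2), $\pi_\ell=\frac12(z_\ell+\pi_\ell)R_{\ell-1}$. By definition, $\pi_{\ell-1}=\frac12(z_\ell+w_\ell)R_{\ell-1}$. Subtracting gives

$$\pi_{\ell-1}-\pi_\ell=\tfrac12(w_\ell-\pi_\ell)R_{\ell-1}.\tag{8}$$

Put $c_\ell=\sum_{g<\ell}\kappa_g\in[1,2]$. Telescoping (8) and using the first identity in (2), we obtain

$$p(Q-I)X(t)=\frac{c_{L+1}\kappa_L}Z\,z_L(R_L-I)X(t)+\sum_{\ell=1}^Lc_\ell\kappa_\ell\,(w_\ell-\pi_\ell)G_\ell .$$

The first term is at most $C\kappa_L\le CK\beta=CK\Lambda^2/n$. By Lemma 7, the expected imbalance of the first $\tau$ rounds is therefore at most $CLK\Lambda^2$.

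Each later round of the epoch, idle or not, adds at most $1$ to the bound of Theorem 1. By Lemma 6, there are at most $nT^{-2}$ such rounds in expectation.

Summing over at most $n\le2\sqrt T$ epochs gives $CK\Lambda^3\sqrt T$. The last three terms of Theorem 1 are also at most $CK\Lambda^3\sqrt T$. This proves Theorem 3. ∎

### C.1 Proofs for Lemma 6

We apply Fact 4 at most $5LK^2$ times. For large $C_0$, all applications succeed with probability at least $1-T^{-2}$. We work on that event.

**The batch.** Given $z_\ell^0$, apply Fact 4 to coordinate $k$ with $a=m_\ell$ and $\rho=1/\Lambda$. This gives

$$|D_\ell(k)-\pi_\ell^0(k)-b_\ell|\le\pi_\ell^0(k)/\Lambda+10\Lambda^{-2}b_\ell,$$

which implies the first part of (6).

**The kernels.** Fix $\ell,x,k$, and for each round let $Y=|R_\ell'(x,k)/R_\ell(x,k)-1|$. By Lemma 2 with $z=e_x$, we have $Y\le18\Lambda^{-4}$, and its conditional mean is at most $18\eta$. Fact 4 with $\rho=1$ bounds the sum over the epoch by $36\eta n+18\Lambda^{-3}\le54\Lambda^{-2}$. So the second part of (6) holds throughout the epoch.

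**Feedback and Probe tokens.** Fix $(\ell,k)$ and a good round. The expected mass of Feedback tokens at $(\ell,k)$ is at most

$$2\theta_sD_\ell(k)/Z\le8\eta D_\ell(k).\tag{9}$$

Given a call to Reinforce, the expected mass of Probe tokens at $(\ell,k)$ is $v_\ell(j)J_\ell(k)\le8\pi_\ell(j)J_\ell(k)$. By Lemma 2 and (7), this has expectation at most $C\eta D_\ell(k)$.

The two steps emit at most six tokens per level and round. By Fact 4 with $\rho=1$, and since $D_\ell(k)\ge b_\ell$, their total mass at $(\ell,k)$ in rounds $s\le\tau$ is at most

$$C\eta nD_\ell(k)+6m_\ell\Lambda\le C\Lambda^{-2}D_\ell(k).$$

**Relay tokens.** Let $A_\ell(k)$ be the total mass of all tokens at $(\ell,k)$ in rounds $s\le\tau$. Let

$$a_\ell=\max_{\ell\le h\le L}\ \max_k\frac{A_h(k)}{D_h(k)},\qquad a_{L+1}=0.$$

A token at $(h,x)$ with $h>\ell$ sends mass $m_\ell=2^{\ell-h}m_h$ to $(\ell,k)$ with conditional probability $R_\ell'(x,k)$. By (6) and Lemma 2, this probability is at most $(1+2/\Lambda)R_\ell^0(x,k)$. Taking these relays one at a time, their conditional means sum to at most

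$$\Big(1+\frac2\Lambda\Big)\Big(\sum_{\ell<h\le L}2^{\ell-h}A_hR_\ell^0\Big)(k)\le\Big(1+\frac2\Lambda\Big)a_{\ell+1}\pi_\ell^0(k)\le\Big(1+\frac C\Lambda\Big)a_{\ell+1}D_\ell(k).$$

Apply Fact 4 with $\rho=1/\Lambda$. Its additive term is $m_\ell\Lambda^2\le10\Lambda^{-2}D_\ell(k)$. Adding the Feedback and Probe tokens yields

$$a_\ell\le(1+C/\Lambda)\,a_{\ell+1}+C\Lambda^{-2}.$$

Hence $a_1\le CL\Lambda^{-2}e^{CL/\Lambda}$. Since $L/\Lambda\le2/C_0$, we have $a_1\le1/\Lambda$ for large $C_0$.

So no budget is exceeded through round $\tau$. If the epoch had a round $\tau+1$, that round would be good, contrary to the definition of $\tau$. ∎

### C.2 Proofs for Lemma 7

Fix $\ell$, and drop this index where no other level is involved. Define

$$\varepsilon=w-\pi-b\mathbf 1,\qquad\langle x,y\rangle_D=\sum_k\frac{x(k)y(k)}{D(k)},\qquad V=\|\varepsilon\|_D^2=\langle\varepsilon,\varepsilon\rangle_D.$$

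By Cauchy–Schwarz, $\|\varepsilon\|^2\le V\|D\|\le2V$. Let $V_s$ be the value at the start of round $s$, and $V_{s+1}$ the value at its end. Let $\mathbb E_s$ condition on the start of round $s$, including its reward vector. We consider a round $s\le\tau$.

**Evolution of the error.** Let $F$ be the signed sum of the level-$\ell$ Feedback tokens, and let $\delta$ be the change of $z_\ell$ in this round. Terms involving $S$ are zero if Reinforce is not called.

By Lemma 2, the target $\pi$ changes by $\pi(j)S+\delta R'$.

Condition on Steps 1–3 and on all tokens above level $\ell$. By (4), the signed sum of the level-$\ell$ Probe tokens has mean

$$2^\ell v(j)\big(\Delta-\|\Delta\|Q_j'\big)R'=v(j)S.$$

Each higher token changes $z_\ell$ by $\pm m_\ell$, so the signed sum of the Relay tokens has mean $\delta R'$. The new error is therefore

$$\varepsilon+F+B+N,\qquad B=\big(v(j)-\pi(j)\big)S,$$

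where $N$ is a sum of conditionally independent centered terms, one for each probe and each relay. It follows that

$$\mathbb E_sV_{s+1}\le V_s+2\langle\varepsilon,\mathbb E_sF\rangle_D+2\mathbb E_s\|F\|_D^2+2\langle\varepsilon,\mathbb E_sB\rangle_D+2\mathbb E_s\|B\|_D^2+\mathbb E_s\|N\|_D^2.\tag{10}$$

**The feedback $F$.** The triples $(\ell-1,\ell,k)$ and $(0,\ell,k)$ each have probability $\kappa_\ell w(k)/Z$, and a $0$-walk makes no move with probability $1/2$. Hence

$$\mathbb E_sF(k)=\frac{\theta_sD(k)}Z\Big(X_k(t)-\big(R_{\ell-1}X(t)\big)(k)\Big)=-\theta_sD(k)G(k).$$

So $\langle\varepsilon,\mathbb E_sF\rangle_D=-\theta_s\,\varepsilon G$. Since $|F(k)|\le m$, (9) gives $\mathbb E_s\|F\|_D^2\le8\eta Km\le8\eta Kb$.

**The law of the updated row.** To bound $B$, we first show that

$$p\le CD_\ell+r\quad\text{for some }r\ge0\text{ with }\|r\|\le CKb_\ell.\tag{11}$$

For the levels above $\ell$, (7) and $R_\ell\ge\frac12\kappa_\ell I$ give

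$$\sum_{\ell<h\le L}\kappa_h\pi_h\le2\sum_{h>\ell}\kappa_hw_h=2\kappa_\ell z_\ell\le4\pi_\ell .$$

For $1\le h\le\ell$, (7) gives $w_h-\pi_h\le(C/\Lambda)\pi_h+2b_h\mathbf 1$, and (2) gives $\pi_hR_{h-1}\le2\pi_h$. Then (8) implies

$$\pi_{h-1}\le(1+C/\Lambda)\pi_h+b_h\mathbf 1R_{h-1}.$$

Iterating at most $L\le\Lambda$ times, every $g\le\ell$ satisfies

$$\pi_g\le C\pi_\ell+C\sum_{h=1}^{\ell}b_h\mathbf 1R_{h-1}.$$

The last sum has mass at most $2Kb_\ell$. Since $\pi_\ell\le2D_\ell$ and $Z\ge1/4$, this proves (11).

**The bias $B$.** Let $\psi(j)=|v(j)-\pi(j)|/\pi(j)\le8$, so that $|B|\le\psi(j)\pi(j)J$. Condition further on row $j$ being updated. Lemma 2 and $\pi\le2D$ give

$$\big|\langle\varepsilon,\mathbb E_s[B\mid j]\rangle_D\big|\le C\eta\,\psi(j)\|\varepsilon\|\le C\eta\big(\psi(j)^2+V_s\big),$$

$$\mathbb E_s\big[\|B\|_D^2\mid j\big]\le\psi(j)^2\sum_k\frac{18\Lambda^{-4}\pi(k)\cdot18\eta\,\pi(k)}{D(k)}\le C\eta\,\psi(j)^2 .$$

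If $D(j)\ge4b$, then $v(j)-\pi(j)=\varepsilon(j)$, so $\psi(j)\le4|\varepsilon(j)|/D(j)$. Otherwise $\psi(j)=1$. Hence $\sum_jD(j)\psi(j)^2\le16V_s+4Kb$.

Row $j$ is updated with probability $p(j)/2$. By (11), the two terms of (10) involving $B$ therefore total at most $C\eta(V_s+Kb)$.

**The noise $N$.** A probe or relay contributes $0$ or $\pm m$ to coordinate $k$, and contributes $0$ unless it emits a token there. Summing conditional variances over the epoch gives

$$\mathbb E\sum_{s\le\tau}\|N\|_D^2\le m\sum_k\mathbb E\Big[\frac{A_\ell(k)}{D(k)}\Big].$$

The ratio is at most $1$ unless a budget is exceeded, which can happen only in round $\tau$. In one round, a level emits at most six more tokens than all higher levels together, so the round emits at most $6\cdot2^L\le6T$ tokens. Since $m\le D(k)$, the ratio is always at most $1+6T$. By Lemma 6, the right side is at most $CKm$.

**The initial error.** Given $z_\ell^0$, the batch satisfies $\mathbb E[\varepsilon(k)^2]\le m\,\pi^0(k)$. If $\tau\ge1$, then $D\ge\pi^0/2$ by (6). Therefore $\mathbb E[V_1\mathbf 1\{\tau\ge1\}]\le2Km$.

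**Telescoping.** Substituting the bounds on $F$ and $B$ into (10), we get

$$2\,\varepsilon G\le\frac{(1+C\eta)V_s-\mathbb E_sV_{s+1}+C\eta Kb+\mathbb E_s\|N\|_D^2}{\theta_s}.$$

Sum over $s\le\tau$ and take expectations. We have $\theta_s\ge\eta/2$ and $1/\theta_{s-1}-1/\theta_s=\Lambda^2$. So for $2\le s\le\tau$, the coefficient of $V_s$ is

$$\frac{1+C\eta}{\theta_s}-\frac1{\theta_{s-1}}\le2C-\Lambda^2\le0,$$

and the coefficient of $V_{\tau+1}$ is negative. Dropping these terms leaves

$$\mathbb E\sum_{s\le\tau}\varepsilon G\le\frac{CKm}\eta+CnKb\le C\,2^\ell K\Lambda^2 .$$

Finally, $(w-\pi)G\le\varepsilon G+4Kb$ and $nKb=2^\ell K\Lambda^2$. This proves the lemma. ∎
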